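\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\title{Stationary Gaussian Markov Processes\\ from a Single Eigenvector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y$ be a real, zero mean, stationary Gaussian process with continuous
covariance and $k$ derivatives. We give a short proof that
$(Y,Y',\ldots,Y^{(k)})$ is Markov exactly when the spectral measure of $Y$
either has density $1/|P|^2$, with $P$ a polynomial of degree $k+1$, or is
carried by at most $k+1$ points. One eigenvector of the prediction operators
reduces necessity to the case $k=0$. The Wiener integral representations and
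the It\^o equation in the first case follow from Plancherel's theorem.
\end{abstract}

\section{Introduction}

Fix $k\ge0$. Let $Y(t)$, $t\in\reals$, be a real, zero mean, stationary
Gaussian process with continuous covariance
\[
r(t)=\E[Y(t)Y(0)]=\int_\reals e^{itz}\,\mu(dz),
\]
so that the spectral measure $\mu$ is finite and even. Derivatives of $Y$ are
taken in mean square; $k$ of them exist exactly when
$\int z^{2k}\mu(dz)<\infty$. Following Brown, Ernst, Shepp and Wolpert
\cite{BESW}, write $Y\in\C_k$ if they exist and
\[
Z(t)=(Y^{(0)}(t),\ldots,Y^{(k)}(t))
\]
is Markov. By stationarity, it does not matter whether this is required on
$t\ge0$ or on $\reals$. Let $\F_s$ be the completed $\sigma$-field generated
by $Y(u)$, $u\le s$. It is also the past of $Z$, since derivatives can be
computed from the left. Call $Y$ \emph{degenerate} if $\mu$ is carried by at
most $k+1$ points.

\begin{theorem}
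Every degenerate $Y$ belongs to $\C_k$. Each of the following conditions is
equivalent to $Y$ being a nondegenerate member of $\C_k$.

\medskip\noindent
{\rm(i)} The covariance is
\[
r(t)=\int_\reals\frac{e^{itz}\,dz}{|P(z)|^2},\qquad
P(z)=c\prod_{j=0}^k(z-\zeta_j),
\]
where $c>0$, $\operatorname{Im}\zeta_j>0$, and the roots, with their
multiplicities, are invariant under $\zeta\mapsto-\bar\zeta$. The polynomial
$P$ is unique, and every such $P$ occurs.

\medskip\noindent
{\rm(ii)} For such a $P$, with $f=1/|P|$ and $g\in L^2$ the function whose
unitary Fourier transform is $f$,
\[
Y(t)=\int_\reals g(t-\theta)\,dW(\theta);
\]
or, equivalently,
\[
Y(t)=\int_\reals\cos(tz)f(z)\,dW_1(z)+\int_\reals\sin(tz)f(z)\,dW_2(z).
\]
Here $W,W_1,W_2$ are standard Brownian motions on a possibly enlarged
probability space, and $W_1,W_2$ are independent.

\medskip\noindent
{\rm(iii)} $Y$ has $k$ derivatives, and for some real $a_0,\ldots,a_k$ and
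$b>0$,
\begin{equation}\label{ito}
\begin{aligned}
dY^{(j)}(t)&=Y^{(j+1)}(t)\,dt,\qquad 0\le j<k,\\
dY^{(k)}(t)&=\sum_{j=0}^k a_jY^{(j)}(t)\,dt+b\,dW(t),
\end{aligned}
\end{equation}
where $W$ is a standard Brownian motion whose increments after any time $s$
are independent of $\F_s$.
\end{theorem}

We also prove the formulas that link these descriptions. The coefficients in
(iii) are read from $P$ by
\begin{equation}\label{Q}
Q(x):=x^{k+1}-\sum_{j=0}^k a_jx^j=\prod_{j=0}^k(x-i\zeta_j),
\qquad b^2=\frac{2\pi}{c^2}.
\end{equation}
In terms of $r$, the $a_j$ are the only solution of
\begin{equation}\label{a}
r^{(k+m+1)}(0^+)=\sum_{j=0}^k a_jr^{(m+j)}(0),\qquad m=0,\ldots,k,
\end{equation}
and
\begin{equation}\label{b}
b^2=\sum_{j=0}^k(-1)^{j+1}a_jr^{(j+k)}(0)+(-1)^kr^{(2k+1)}(0^-).
\end{equation}
The function $r$ is $C^{2k}$, with $r^{(j)}(0)=\int(iz)^j|P(z)|^{-2}dz$ for
$j\le2k$, but its next derivative jumps at the origin:
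\begin{equation}\label{jump}
r^{(2k+1)}(0^\pm)=\pm(-1)^{k+1}b^2/2.
\end{equation}
Finally, a system (\ref{ito}) with $b>0$ has a stationary solution if and only
if all roots of $x^{k+1}-\sum a_jx^j$ have negative real part. The stationary
law is then Gaussian, with mean zero and covariance matrix
$(-1)^mr^{(m+j)}(0)$, $0\le m,j\le k$.

This is the main result of \cite{BESW}, with three corrections that
Section~3 shows to be necessary. The statement there leaves out the degenerate
processes, has a principal value integral in place of (\ref{jump}), and lacks
the sign $(-1)^m$ in the covariance matrix.

The classification goes back to Doob, who treated $k=0$ in \cite{Doob42} and
higher orders in \cite{Doob44}, within a structure theory for vector Gaussian
Markov processes. Related theorems rest on canonical representations (Hida
\cite{Hida}), on Hardy spaces and entire functions (Levinson and McKean
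\cite{LM}), or on reproducing kernel spaces (Pitt \cite{Pitt}). See also
Miroshin \cite{Mir} for $k=1$, and \cite{EBSW} for limits of autoregressive
time series. The argument of \cite{BESW} shows that $r$ is smooth away from
zero, derives a differential equation for it, and uses contour integration.

The point of this note is the proof of necessity in Section~4.1. It uses the
semigroup of prediction operators, which is standard in stochastic realization
theory (Lindquist and Picci \cite{LP}), but needs only one eigenvector of it.
That eigenvector gives all of $\mu$ at once. No differential equation for $r$,
normal form, Wold decomposition or complex function theory is involved, and
repeated roots need no attention. I have not seen this shortcut elsewhere. The
remaining steps use standard devices for continuous time autoregressions,
namely recovery of the noise as $Q(d/dt)Y$ and variation of constants; compare
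\cite{Doob44,SS}.

\section{The case $k=0$}

For a nonzero $Y\in\C_0$, the Markov property makes $r(t)/r(0)$ multiplicative
on $t\ge0$, and hence an exponential \cite{Doob42}. We need this classical
observation for spectral measures that may not be even.

\begin{lemma}
Let $\nu$ be a probability measure on $\reals$ whose characteristic function
satisfies $\varphi(s+t)=\varphi(s)\varphi(t)$ for $s,t\ge0$. Then $\nu$ is a
point mass, or $\nu(dz)=C\,dz/|z-\zeta|^2$ with $C>0$ and
$\operatorname{Im}\zeta>0$.
\end{lemma}

\begin{proof}
Since $\varphi$ is continuous, multiplicative and bounded, with
$\varphi(0)=1$, we have $\varphi(t)=e^{i\zeta t}$ for $t\ge0$, where
$\zeta=\rho+i\sigma$ and $\sigma\ge0$. As
$\varphi(-t)=\overline{\varphi(t)}$, it follows that
$\varphi(t)=e^{i\rho t-\sigma|t|}$ for all $t$. This is the characteristic
function of the point mass at $\rho$ if $\sigma=0$, and of the Cauchy density
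$\sigma/(\pi|z-\zeta|^2)$ if $\sigma>0$.
\end{proof}

\section{The case $k=1$}

This section is an illustration, and the proof does not depend on it. Suppose
that (\ref{ito}) holds with $k=1$, and make the familiar factorization
$x^2-a_1x-a_0=(x-\lambda_0)(x-\lambda_1)$. The possibly complex process
$U=Y'-\lambda_1Y$ satisfies $dU=\lambda_0U\,dt+b\,dW$, so
\[
\E[U(t)\mid\F_0]=e^{\lambda_0t}U(0),\qquad t\ge0.
\]
Thus $U(0)$ is an eigenvector of prediction, and $U$ falls under the case
$k=0$. Below we reverse this reasoning: linear algebra supplies $U$ before any
equation for $Y$ is known.

Two examples explain the corrections to \cite{BESW}. If $\xi,\eta$ are
independent standard normal variables and $Y(t)=\xi\cos t+\eta\sin t$, then
$Z$ moves by rotation. So $Y\in\C_1$, although $\mu$ has no density. If
instead $P(z)=(z-i)^2$, then $r(t)=\frac\pi2(1+|t|)e^{-|t|}$. Here
$r'''(0^+)=\pi$, while the principal value of $\int(iz)^3|P(z)|^{-2}dz$ is
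zero. Also $r''(0)=-\pi/2$ is minus the variance of $Y'(0)$.

\section{General $k$}

Let $k\ge0$, and let $H$ be the closed complex linear span of the $Y(t)$, with
inner product $\langle X,X'\rangle=\E[X\overline{X'}]$. The usual spectral
isometry $J:L^2(\mu)\to H$, defined by $J(e^{itz})=Y(t)$, satisfies
\[
J\big((iz)^je^{itz}\big)=Y^{(j)}(t),\qquad 0\le j\le k,
\]
whenever $Y$ has $k$ derivatives. Multiplication by $e^{itz}$ corresponds to
the unitary time shift $\tau_t$ of $H$. Since $Y$ is Gaussian,
$E_s=\E[\,\cdot\mid\F_s]$ acts on $H$ as the orthogonal projection onto the
closed span of $Y(u)$, $u\le s$.

\subsection{From the Markov property to (i)}

Let $Y\in\C_k$ be nondegenerate, and put $T_t=E_0\tau_t$ for $t\ge0$. These
operators commute, because
\[
T_sT_t=E_0\tau_sE_0\tau_t=E_0E_s\tau_{s+t}=T_{s+t}.
\]
By the Markov property and the linearity of Gaussian regression, they preserve
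\[
V=\operatorname{span}_{\mathbb C}\{Y^{(0)}(0),\ldots,Y^{(k)}(0)\}.
\]
Commuting operators on a nonzero, finite dimensional complex space have a
common eigenvector. (In a minimal nonzero invariant subspace, an eigenspace of
any one of them is again invariant, so each acts there as a scalar.) Choose a
unit vector $U\in V$ with $T_tU=\varphi(t)U$ for all $t\ge0$. Write $U=J(S)$,
where $S$ is a nonzero polynomial of degree at most $k$. Then
$\varphi(s+t)=\varphi(s)\varphi(t)$, and since $E_0U=U$,
\[
\varphi(t)=\langle T_tU,U\rangle=\langle\tau_tU,U\rangle
=\int_\reals e^{itz}|S(z)|^2\,\mu(dz),\qquad t\ge0.
\]
So the Lemma applies to $\nu=|S|^2\mu$. If $\nu$ were a point mass, $\mu$ would
be carried by that point and the at most $k$ zeros of $S$, and $Y$ would be
degenerate. Hence, away from the real zeros of $S$,
\begin{equation}\label{density}
\mu(dz)=\frac{C\,dz}{|(z-\zeta)S(z)|^2}.
\end{equation}
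Near a real zero of $S$ this density would have infinite integral. So there
are no such zeros, and (\ref{density}) holds on all of $\reals$. The condition
$\int z^{2k}\mu(dz)<\infty$ now forces $\deg S=k$.

It remains to normalize. Replacing a root by its conjugate does not change the
modulus of a polynomial on $\reals$. So the density is $1/|P|^2$, with
$P=c\prod_{j=0}^k(z-\zeta_j)$, $c>0$ and $\operatorname{Im}\zeta_j>0$. It
determines the polynomial $c^2\prod(z-\zeta_j)(z-\bar\zeta_j)$, and therefore
$P$. Since $\mu$ is even, $c\prod(z+\bar\zeta_j)$ gives the same density and
so equals $P$. This proves (i).

Conversely, for any $P$ as in (i), the measure $dz/|P(z)|^2$ is finite and
even, so it is the spectral measure of a real stationary Gaussian process.

\subsection{From (i) to (iii)}

Under (i), $\int z^{2k}\mu(dz)<\infty$, so $Y$ has $k$ derivatives. Define $Q$,
$a_j$ and $b>0$ by (\ref{Q}). The roots $i\zeta_j$ of $Q$ have negative real
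part. They are invariant under conjugation, so the $a_j$ are real. Also
$|Q(iz)|^2\mu(dz)=b^2dz/2\pi$. Define $W$ by
\begin{equation}\label{W}
bW(t)=Y^{(k)}(t)-Y^{(k)}(0)-\sum_{j=0}^ka_j\int_0^tY^{(j)}(u)\,du
=J\Big(Q(iz)\frac{e^{itz}-1}{iz}\Big).
\end{equation}
This is a real, zero mean Gaussian process with $W(0)=0$. By Plancherel's
theorem,
\[
\E\big[(W(t)-W(s))^2\big]
=\frac1{2\pi}\int_\reals\Big|\frac{e^{itz}-e^{isz}}{iz}\Big|^2dz=|t-s|.
\]
So $W$ is a standard Brownian motion, and (\ref{ito}) holds by construction.

To check the independence, write (\ref{ito}) as $dZ=AZ\,dt+bv\,dW$, where $A$
is the companion matrix of $Q$ and $v=(0,\ldots,0,1)^{\mathsf T}$. Variation
of constants gives
\begin{equation}\label{voc}
Z(t)=e^{(t-s)A}Z(s)+b\int_s^te^{(t-u)A}v\,dW(u),\qquad s\le t.
\end{equation}
The integrand is smooth and nonrandom, so this is just integration by parts
and presupposes no independence. The eigenvalues of $A$ are the roots of $Q$,
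and $Z$ is stationary, so the first term tends to zero as $s\to-\infty$. Thus,
for every $t$, $Z(t)$ is a function of the increments of $W$ before $t$. Later
increments are therefore independent of $\F_t$, which proves (iii).

\subsection{From (iii) to the Markov property}

Any system (\ref{ito}) gives (\ref{voc}). Under (iii) the integral in
(\ref{voc}) is independent of $\F_s$, so $Z$ is Markov. Since $b>0$ and $W$ is
not differentiable, neither is $Y^{(k)}$. A degenerate process has derivatives
of all orders, so $Y$ is nondegenerate.

If instead $Y$ is degenerate, the support of $\mu$ is a symmetric set
$\{z_1,\ldots,z_n\}$ with $n\le k+1$. Take the real polynomial
$Q(x)=x^{k+1-n}\prod_l(x-iz_l)$. Then the right side of (\ref{W}) vanishes, so
(\ref{ito}) holds with $b=0$. Hence $Z(t)=e^{(t-s)A}Z(s)$ and $Y\in\C_k$.

In both cases (\ref{voc}) gives a continuous version of $Z$, and so a version
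of $Y$ with $C^k$ paths. Conversely, almost sure limits of jointly Gaussian
variables are mean square limits. So pathwise derivatives lead to the same
class $\C_k$.

\subsection{The equivalence of (i) and (ii)}

Each formula in (ii) reads $Y(t)=I(h_t)$, where $I$ is the Wiener integral on
a real Hilbert space $K$. In the first, $K=L^2(\reals)$ and
$h_t(\theta)=g(t-\theta)$; note that $g$ is real because $f$ is real and even.
In the second, $K=L^2(\reals)^2$ and $h_t(z)=f(z)(\cos tz,\sin tz)$. By
Plancherel's theorem in the first case, and the addition formula for the
cosine in the second,
\[
\langle h_s,h_t\rangle=\int_\reals e^{i(t-s)z}f(z)^2\,dz.
\]
So either formula implies (i). Conversely, under (i) this identity shows that
$h_t\mapsto Y(t)$ extends to a linear isometry $I$ on the closed span of the
$h_t$. On the orthogonal complement, let $I$ be a Wiener integral independent
of $Y$. Then $I$ maps $K$ isometrically to jointly Gaussian variables of mean
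zero. Its values on indicators of intervals define the required Brownian
motions. This completes the proof of the Theorem. \qed

\subsection{The coefficients and the stationary law}

Assume (iii). Differentiating under the integral shows that $r$ is $C^{2k}$,
with $r^{(j)}(t)=\int(iz)^je^{itz}\mu(dz)$ for $j\le 2k$. Hence
\[
\E[Y^{(j)}(t)Y^{(m)}(0)]=(-1)^mr^{(m+j)}(t),\qquad 0\le m,j\le k.
\]
At $t=0$ this is the covariance matrix of $Z(0)$. It is nonsingular, because
no nonzero polynomial vanishes $\mu$-almost everywhere. Integrate the last
equation of (\ref{ito}) over $[0,t]$, multiply by $Y^{(m)}(0)$ and take
expectations:
\[
r^{(k+m)}(t)-r^{(k+m)}(0)=\sum_{j=0}^ka_j\int_0^tr^{(m+j)}(u)\,du,
\qquad t\ge0.
\]
The derivative at $0^+$ is (\ref{a}), and the nonsingularity makes its
solution unique.

Next, $Y^{(k)}(t)-Y^{(k)}(0)=bW(t)+O(t)$ in $L^2$ as $t\downarrow0$. Taking
variances,
\[
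2(-1)^k\big(r^{(2k)}(0)-r^{(2k)}(t)\big)=b^2t+o(t).
\]
Since $r$ is even, this is (\ref{jump}). Evenness also gives $r^{(j+k)}(0)=0$
when $j+k$ is odd. So, by (\ref{a}) with $m=k$, the sum in (\ref{b}) is
$(-1)^{k+1}r^{(2k+1)}(0^+)=b^2/2$. The last term of (\ref{b}) is $b^2/2$ as
well, which proves (\ref{b}). As $r$ determines the $a_j$ and $b$, they are the
coefficients constructed in Section~4.2, which proves (\ref{Q}).

Finally, consider any system (\ref{ito}) with $b>0$, and let
$Q(x)=x^{k+1}-\sum a_jx^j$. If all roots of $Q$ have negative real part, then
(\ref{Q}) defines a $P$ as in (i), and Section~4.2 provides a stationary
solution. Conversely, let $Z$ be a stationary solution, not assumed Gaussian,
with $W$ as in (iii). For a root $\lambda$, write $Q(x)=(x-\lambda)R(x)$. Then
$U=R(d/dt)Y$ satisfies $dU=\lambda U\,dt+b\,dW$. So $U(t)$ is the sum of
$e^{\lambda t}U(0)$ and an independent, zero mean Gaussian variable $G_t$ with
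$\E|G_t|^2=b^2\int_0^te^{2u\operatorname{Re}\lambda}du$. If
$\operatorname{Re}\lambda\ge0$, then $|U(t)|\to\infty$ in probability, contrary
to stationarity. So all roots have negative real part. Letting $s\to-\infty$ in
(\ref{voc}), in probability, gives
\[
Z(t)=b\int_{-\infty}^te^{(t-u)A}v\,dW(u).
\]
The stationary solution is therefore unique in law, and is the Gaussian one
already found.

\bigskip
\noindent\textbf{Generalizations}

\medskip
Section~4.1 uses the Gaussian assumption only to identify conditional
expectations with orthogonal projections. So its conclusion holds for any
real, zero mean, weakly stationary process with continuous covariance and $k$
derivatives, provided that the best linear predictor of $Z(t)$, $t\ge0$, from
the past at time $0$ is a linear function of $Z(0)$. The spectral measure of
such a process is either as in (i) or carried by at most $k+1$ points.

\begin{thebibliography}{99}

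\bibitem{BESW}
L.~Brown, P.~Ernst, L.~Shepp and R.~Wolpert, The general stationary Gaussian
Markov process, arXiv:1401.0251 (2014).

\bibitem{Doob42}
J.~L. Doob, The Brownian movement and stochastic equations,
\emph{Ann. of Math.} \textbf{43} (1942), 351--369.

\bibitem{Doob44}
J.~L. Doob, The elementary Gaussian processes,
\emph{Ann. Math. Statist.} \textbf{15} (1944), 229--282.

\bibitem{EBSW}
P.~A. Ernst, L.~D. Brown, L.~Shepp and R.~L. Wolpert, Stationary Gaussian
Markov processes as limits of stationary autoregressive time series,
\emph{J. Multivariate Anal.} \textbf{155} (2017), 180--186.

\bibitem{Hida}
T.~Hida, Canonical representations of Gaussian processes and their
applications, \emph{Mem. Coll. Sci. Univ. Kyoto Ser. A Math.} \textbf{33}
(1960), 109--155.

\bibitem{LM}
N.~Levinson and H.~P. McKean, Jr., Weighted trigonometrical approximation on
$R^1$ with application to the germ field of a stationary Gaussian noise,
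\emph{Acta Math.} \textbf{112} (1964), 99--143.

\bibitem{LP}
A.~Lindquist and G.~Picci, Realization theory for multivariate stationary
Gaussian processes, \emph{SIAM J. Control Optim.} \textbf{23} (1985), 809--857.

\bibitem{Mir}
R.~N. Miroshin, Markov and reciprocal stationary Gaussian processes of second
order, \emph{Theory Probab. Appl.} \textbf{24} (1980), 845--852.

\bibitem{Pitt}
L.~D. Pitt, A Markov property for Gaussian processes with a multidimensional
parameter, \emph{Arch. Rational Mech. Anal.} \textbf{43} (1971), 367--391.

\bibitem{SS}
E.~Schlemm and R.~Stelzer, Multivariate CARMA processes, continuous-time state
space models and complete regularity of the innovations of the sampled
processes, \emph{Bernoulli} \textbf{18} (2012), 46--63.

\end{thebibliography}

\end{document}
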